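\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\col}{\operatorname{col}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Predictor-based networked control:\\ a short proof of the LMI stability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the linear matrix inequalities (LMIs) that Selivanov and Fridman showed to be sufficient for exponential stability of a linear plant under event-triggered predictor feedback with bounded, order-preserving network delays. We prove their theorem by evaluating the LMI along a trajectory and integrating once. The proof rests on one elementary lemma and on fictitious zero samples placed before the initial time. It needs no Lyapunov--Krasovskii functional, reciprocally convex lemma or Gronwall estimate. The LMIs and the decay rate are unchanged. We also obtain an explicit overshoot bound for the predictor state and remove the original lower bound on the transport delay. The same lemma proves the companion theorem for continuous measurements.
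\end{abstract}

\section{Introduction}
In a networked control system, a predictor \cite{KP,Art} can compensate the known part of a transmission delay. The unknown part leaves a residual error, to which sampling and event-triggering add errors of their own. Selivanov and Fridman \cite[Theorem~1]{SF} found LMIs under which a linear plant retains a prescribed decay rate in spite of all three. In this paper we give a short, self-contained proof of that theorem.

The only earlier proof known to us is the original one. It models the loop by three piecewise-defined delays, each with a start-up branch, and differentiates a Lyapunov--Krasovskii functional with six terms. The derivative is estimated by Jensen's inequality and the reciprocally convex lemma of Park, Ko and Jeong \cite{PKJ}. Since the history of the predictor state jumps at $t=0$, the functional is used only after an initial interval, and that interval is handled by the Gronwall--Bellman lemma. The transport delay is assumed to be at least the sum of the maximal sampling interval and the maximal variation of the sensor delay.

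We replace these steps by two observations. First, the absence of control at start-up can be described by \emph{virtual samples} of value zero at the times $-h,-2h,\ldots$ The loop never reads the history between the samples, so we may choose it continuous. Then no start-up branches or growth estimates are needed. Second, the LMI is built from copies of one quadratic form, whose weighted time integral is nonnegative on every locally Lipschitz signal that starts from rest (Lemma~\ref{lem:1}). One integration of the LMI then gives the decay estimate.

There are several precedents for these ideas. Integrating a quadratic inequality along trajectories is the method of integral quadratic constraints \cite{MR}; see \cite{FS,PS} for input-output analysis of delays and \cite{HS} for exponential weights. The first delay interval, including the freedom to choose a history on which the solution does not depend, is discussed in \cite{LF}. Inequality \eqref{double} below is known: it is what Jensen's inequality and \cite{PKJ} give together. We derive it in one line by the symmetrization familiar from the Cauchy--Schwarz inequality. Other ways around the reciprocally convex lemma are the integral inequality of \cite{FNP} and the free-matrix-based inequalities, which also come from integrating a nonnegative form (see \cite{GT}). The control laws and all the LMIs below are due to \cite{SF}.

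Sections~\ref{sec:model} and~\ref{sec:sampled} treat sampled measurements, with no lower bound on the transport delay. The complete proof of the main theorem consists of Section~\ref{sec:model} and Appendices~\ref{app:lem} and~\ref{app:th1}. Section~\ref{sec:cont} applies the same lemma to continuous measurements \cite[Theorem~2]{SF}, and Section~\ref{sec:ex} gives an example that can be checked by hand. Throughout, $|y|_X^2=y^TXy$ for a symmetric matrix $X\ge0$, and relations involving derivatives hold almost everywhere.

\section{Networked predictor with virtual samples}\label{sec:model}
Let a plant with state $x\in\R^n$ be sampled at the instants
\[
0=s_0<s_1<\ldots,\qquad s_k\to\infty,\qquad s_{k+1}-s_k\le h.
\]
The $k$th sample updates the controller at time $\xi_k=s_k+r_0+\eta_k$ and the actuators at time $t_k=\xi_k+r_1+\mu_k$. Here $r_0,r_1\ge0$ are constants and
\begin{equation}\label{delays}
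0\le\eta_k\le\eta_M,\qquad 0\le\mu_k\le\mu_M,\qquad \xi_k\le\xi_{k+1},\qquad t_k\le t_{k+1}.
\end{equation}
For given $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $K\in\R^{m\times n}$ we abbreviate
\[
r=r_0+r_1,\qquad \bar\tau=h+\eta_M,\qquad \delta=\bar\tau+\mu_M,\qquad \tau_M=r+\delta,\qquad D=e^{Ar}B.
\]
The closed loop of \cite{SF} consists of the plant
\begin{equation}\label{plant}
\dot x=Ax\ \text{ on }[0,t_0),\qquad \dot x=Ax+B\hat u_k\ \text{ on }[t_k,t_{k+1}),
\end{equation}
the predictor
\begin{equation}\label{pred}
z(t)=e^{Ar}x(t)+\int_{t-r_1}^{t+r_0}e^{A(t+r_0-\theta)}Bv(\theta)\,d\theta,\qquad t\ge0,
\end{equation}
the feedback
\begin{equation}\label{feedback}
u_k=Kz(s_k),\qquad v=0\ \text{ on }(-\infty,\xi_0),\qquad v=u_k\ \text{ on }[\xi_k,\xi_{k+1}),
\end{equation}
and a trigger with parameters $\sigma\ge0$ and $\Omega\ge0$:
\begin{equation}\label{trigger}
\hat u_{-1}=0,\qquad
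\hat u_k=\begin{cases}
\hat u_{k-1}&\text{if }|\hat u_{k-1}-u_k|_\Omega^2\le\sigma|u_k|_\Omega^2,\\
u_k&\text{otherwise.}
\end{cases}
\end{equation}
Note that $z(0)=e^{Ar}x(0)$. In both cases of \eqref{trigger}, the error $\varepsilon_k=\hat u_k-u_k$ satisfies
\begin{equation}\label{error}
|\varepsilon_k|_\Omega^2\le\sigma|Kz(s_k)|_\Omega^2.
\end{equation}

We now add the virtual samples. For $k<0$ put $s_k=kh$, $\eta_k=\mu_k=0$ and $u_k=\hat u_k=0$, and extend $z$ by the ramp
\begin{equation}\label{ramp}
z(t)=\max\{0,1+t/h\}\,z(0),\qquad t<0.
\end{equation}
Then $z$ is locally Lipschitz on $\R$ and vanishes on $(-\infty,-h]$, which contains all the virtual samples. Hence \eqref{delays}, \eqref{error} and $u_k=Kz(s_k)$ hold for all $k\in\Z$, while $x$ and $v$ are unchanged.

For $t\in\R$ let $i$, $j$, $k$ be the largest integers such that
\[
\xi_i\le t+r_0,\qquad \xi_j\le t-r_1,\qquad t_k\le t.
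\]
These inequalities give $s_i\le t$, $s_j\le t-r$ and $\xi_k\le t-r_1$, so that $k\le j$. Maximality gives $t<\xi_{i+1}-r_0\le s_i+\bar\tau$ and $t<t_{k+1}\le s_k+\tau_M$. Thus the three samples lie, in order, in two windows:
\begin{equation}\label{order}
t\ge s_i\ge t-\bar\tau,\qquad t-r\ge s_j\ge s_k\ge t-\tau_M.
\end{equation}
Since $v(t+r_0)=u_i$, $v(t-r_1)=u_j$ and the plant input is $u_k+\varepsilon_k$, differentiation of \eqref{pred} yields
\begin{equation}\label{loop}
\dot z(t)=Az(t)+BKz(s_i)+DK[z(s_k)-z(s_j)]+D\varepsilon_k,\qquad t\ge0.
\end{equation}

\section{Stability with sampled measurements}\label{sec:sampled}
Fix a decay rate $\alpha>0$. Call a symmetric matrix $\cR=\{R_{\nu\lambda}\}_{\nu,\lambda=1}^N$ with $n\times n$ blocks \emph{admissible} if all its diagonal blocks equal one matrix $R\ge0$ and
\[
\begin{bmatrix}R&R_{\nu\lambda}\\ *&R\end{bmatrix}\ge0\qquad\text{for }\nu<\lambda.
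\]
For such an $\cR$, a matrix $S\ge0$ and numbers $0\le a\le b$, define the \emph{window form}
\[
W_{a,b}^{S,\cR}(w;y_0,\ldots,y_N)=e^{-2\alpha a}|y_0|_S^2-e^{-2\alpha b}|y_N|_S^2+(b-a)^2|w|_R^2-e^{-2\alpha b}d^T\cR d,
\]
where $d=\col\{y_0-y_1,\ldots,y_{N-1}-y_N\}$.

\begin{lem}\label{lem:1}
Let $z\colon\R\to\R^n$ be locally Lipschitz and vanish on $(-\infty,-h]$. Let $p_0,\ldots,p_N$ be measurable functions of $t$ with $t-a=p_0\ge p_1\ge\cdots\ge p_N=t-b$. Then every window form satisfies
\[
\int_{-\infty}^Te^{2\alpha t}\,W_{a,b}^{S,\cR}\bigl(\dot z(t);z(p_0),\ldots,z(p_N)\bigr)\,dt\ge0,\qquad T\in\R.
\]
\end{lem}
For the \emph{proof} see Appendix~\ref{app:lem}.

\medskip
Take $n\times n$ matrices $P>0$ and $S,S_0,S_1,R_0,R_1\ge0$, together with arbitrary $n\times n$ matrices $P_2,P_3,G_0,\ldots,G_3$, and set
\[
\cR_0=\begin{bmatrix}R_0&G_0\\ *&R_0\end{bmatrix},\qquad
\cR_1=\begin{bmatrix}R_1&G_1&G_2\\ *&R_1&G_3\\ *&*&R_1\end{bmatrix}.
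\]
For $\varphi=\col\{\varphi_1,\ldots,\varphi_9\}$ with $\varphi_1,\ldots,\varphi_8\in\R^n$ and $\varphi_9\in\R^m$, we attach a form to each window in \eqref{order} and one to the gap between them:
\begin{align*}
W_0&=W_{0,\bar\tau}^{S_0,\cR_0}(\varphi_2;\varphi_1,\varphi_3,\varphi_4),\\
W_1&=W_{r,\tau_M}^{S_1,\cR_1}(\varphi_2;\varphi_5,\varphi_6,\varphi_7,\varphi_8),\\
W_S&=e^{-2\alpha\bar\tau}|\varphi_4|_S^2-e^{-2\alpha r}|\varphi_5|_S^2.
\end{align*}
Put
\begin{equation}\label{Q}
Q(\varphi)=2\varphi_1^TP(\varphi_2+\alpha\varphi_1)+W_0+W_1+W_S
\end{equation}
and define the symmetric matrix $\Phi$ by
\begin{equation}\label{Phi}
\begin{aligned}
\varphi^T\Phi\varphi={}&Q(\varphi)\\
&+2(P_2\varphi_1+P_3\varphi_2)^T\bigl[A\varphi_1+BK\varphi_3+DK(\varphi_7-\varphi_6)+D\varphi_9-\varphi_2\bigr]\\
&+\sigma|K\varphi_7|_\Omega^2-|\varphi_9|_\Omega^2.
\end{aligned}
\end{equation}
The second line is the descriptor term of \cite{Fri}.

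\begin{thm}[Sampled measurements]\label{th:1}
Suppose that the above matrices can be chosen so that
\begin{equation}\label{LMI}
\Phi\le0,\qquad
\begin{bmatrix}R_0&G_0\\ *&R_0\end{bmatrix}\ge0,\qquad
\begin{bmatrix}R_1&G_l\\ *&R_1\end{bmatrix}\ge0,\quad l=1,2,3.
\end{equation}
Then there is $M>0$ such that, for all sampling instants and delays allowed in Section~\ref{sec:model}, every solution of \eqref{plant}--\eqref{trigger} obeys
\begin{equation}\label{decay}
|x(t)|\le Me^{-\alpha t}|x(0)|,\qquad t\ge0.
\end{equation}
\end{thm}
For the \emph{proof} see Appendix~\ref{app:th1}.

\begin{rem}
With $\bar\rho=e^{-2\alpha\bar\tau}$ and $\rho_M=e^{-2\alpha\tau_M}$, expanding \eqref{Phi} gives the following nonzero blocks on and above the diagonal:
{\small
\begin{align*}
\Phi_{11}&=2\alpha P+S_0-\bar\rho R_0+P_2^TA+A^TP_2,&\Phi_{44}&=\bar\rho(S-S_0-R_0),\\
\Phi_{12}&=P-P_2^T+A^TP_3,&\Phi_{55}&=e^{-2\alpha r}(S_1-S)-\rho_MR_1,\\
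\Phi_{13}&=\bar\rho(R_0-G_0)+P_2^TBK,&\Phi_{56}&=\rho_M(R_1-G_1),\\
\Phi_{14}&=\bar\rho G_0,&\Phi_{57}&=\rho_M(G_1-G_2),\quad\Phi_{58}=\rho_MG_2,\\
\Phi_{17}&=-\Phi_{16}=P_2^TDK,\quad\Phi_{19}=P_2^TD,&\Phi_{66}&=-\Phi_{56}-\Phi_{56}^T,\\
\Phi_{22}&=\bar\tau^2R_0+\delta^2R_1-P_3-P_3^T,&\Phi_{67}&=\rho_M(R_1-G_1+G_2-G_3),\\
\Phi_{23}&=P_3^TBK,&\Phi_{68}&=\rho_M(G_3-G_2),\\
\Phi_{27}&=-\Phi_{26}=P_3^TDK,\quad\Phi_{29}=P_3^TD,&\Phi_{77}&=\sigma K^T\Omega K-\Phi_{78}-\Phi_{78}^T,\\
\Phi_{33}&=-\Phi_{34}-\Phi_{34}^T,&\Phi_{78}&=\rho_M(R_1-G_3),\\
\Phi_{34}&=\bar\rho(R_0-G_0),&\Phi_{88}&=-\rho_M(S_1+R_1),\quad\Phi_{99}=-\Omega.
\end{align*}}%
Thus \eqref{LMI} are exactly the LMIs of \cite[Lemma~1]{SF}, and Theorem~\ref{th:1} is \cite[Theorem~1]{SF} without its standing assumption $\bar\tau\le r$. The proof uses only \eqref{Phi}, not this list.
\end{rem}

\begin{rem}
The nonnegative remainders that we discard at the end of Appendix~\ref{app:lem} are, up to the factor $e^{2\alpha T}$, the integral terms of the functional in \cite{SF}. This is why the two proofs lead to the same LMIs. Here only the sign of these terms matters. We also never estimate $|\varepsilon_k|$ or divide by the length of a subinterval, so a singular $\Omega$ and coinciding update times need no separate treatment.
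\end{rem}

The proof also gives an explicit bound on the overshoot.
\begin{cor}\label{cor:1}
Assume \eqref{LMI}, and let $\Delta=\max\{0,\bar\tau-r\}$ and $H=P+\frac h3S_0+\frac1h(\bar\tau^2R_0+\delta^2R_1)$. Then the solutions of \eqref{plant}--\eqref{trigger} satisfy
\[
|e^{(A+BK)\Delta}z(t)|_P\le e^{-\alpha(t+\Delta)}|z(0)|_H,\qquad t\ge0.
\]
\end{cor}
\emph{Proof.} We evaluate the last integral in \eqref{chain}. On $(-h,0)$ the indices $i,j,k$ are negative, so only the blocks $\varphi_1=(1+t/h)z(0)$, $\varphi_2=z(0)/h$ and $\varphi_5$ of \eqref{phi} can be nonzero. The last of these contributes $\varphi_5^T\Phi_{55}\varphi_5\le0$ to $Q$. Hence
\[
Q\le2z^TP(\dot z+\alpha z)+|z|_{S_0}^2+\bar\tau^2|\dot z|_{R_0}^2+\delta^2|\dot z|_{R_1}^2,
\]
and the integral is at most $|z(0)|_H^2$. If $\Delta>0$, use \eqref{chain} at $T'=T+\Delta$, as in part~II of Appendix~\ref{app:th1}.\hfill$\square$

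\section{Stability with continuous measurements}\label{sec:cont}
Now let the controller see the state at all times, so that $r_0=0$ and $r=r_1$. Following \cite[Section~4]{SF}, keep \eqref{plant}, \eqref{pred} and replace \eqref{feedback}, \eqref{trigger} by
\begin{equation}\label{cont}
\begin{gathered}
v(\theta)=0\ \ (\theta<0),\qquad v(\theta)=Kz(\theta)\ \ (\theta\ge0),\qquad \hat u_k=v(\xi_k),\\
\xi_0=0,\qquad \xi_{k+1}=\min\bigl\{\xi\ge\xi_k+h:\ |v(\xi_k)-v(\xi)|_\Omega^2\ge\sigma|v(\xi)|_\Omega^2\bigr\},
\end{gathered}
\end{equation}
where $h>0$ and $\min\varnothing=\infty$. As before, the times $t_k=\xi_k+r+\mu_k$ are nondecreasing and $0\le\mu_k\le\mu_M$.

Take matrices as in Section~\ref{sec:sampled}, but now with $\cR_l=\left[\begin{smallmatrix}R_l&G_l\\ *&R_l\end{smallmatrix}\right]$ for both $l=0$ and $l=1$. The role of $Q$ is played by
\begin{align*}
\Theta(\zeta_1,\ldots,\zeta_7)={}&2\zeta_1^TP(\zeta_2+\alpha\zeta_1)+W_{0,r}^{S,0}(\zeta_2;\zeta_1,\zeta_3)\\
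&+W_{r,r+\mu_M}^{S_0,\cR_0}(\zeta_2;\zeta_3,\zeta_4,\zeta_5)+W_{r+\mu_M,r+\mu_M+h}^{S_1,\cR_1}(\zeta_2;\zeta_5,\zeta_6,\zeta_7).
\end{align*}
Write $L(u)=2(P_2\zeta_1+P_3\zeta_2)^T[(A+BK)\zeta_1+D(u-K\zeta_3)-\zeta_2]$. Let $\Sigma$ and $\Xi$, respectively, be the symmetric matrices of the quadratic forms
\begin{align*}
&\Theta|_{\zeta_4=\zeta_5}+L(K\zeta_6)&&\text{in }(\zeta_1,\zeta_2,\zeta_3,\zeta_5,\zeta_6,\zeta_7),\\
&\Theta|_{\zeta_6=\zeta_5}+L(K\zeta_4+\varepsilon)+\sigma|K\zeta_4|_\Omega^2-|\varepsilon|_\Omega^2&&\text{in }(\zeta_1,\ldots,\zeta_5,\zeta_7,\varepsilon).
\end{align*}
On expansion, these are the matrices $\Sigma$ and $\Xi$ of \cite[Lemma~2]{SF}.

\begin{thm}[Continuous measurements]\label{th:2}
Suppose that $\Sigma\le0$, $\Xi\le0$, $\cR_0\ge0$ and $\cR_1\ge0$. Then there is $M>0$ such that, for all delays allowed in this section, every solution of \eqref{plant}, \eqref{pred}, \eqref{cont} obeys \eqref{decay}.
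\end{thm}
For the \emph{proof} see Appendix~\ref{app:th2}.

\section{Example: an integrator}\label{sec:ex}
We check that \eqref{LMI} can hold both for $r\ge\bar\tau$ and for $r<\bar\tau$. Let $A=0$, $B=1$, $K=-1$ and
\[
\alpha=0.25,\qquad \sigma=0.04,\qquad h=0.15,\qquad \eta_M=\mu_M=0.05,\qquad 0\le r\le0.25,
\]
so that $\bar\tau=0.2$ and $\delta=0.25$. Choose $P=P_2=1$, $P_3=S=S_0=\frac12$, $R_0=4$, $R_1=5$, $\Omega=3$, and let $S_1$ and all the $G_l$ vanish. Then $\bar\tau^2R_0+\delta^2R_1=0.4725<\frac12$, and every exponential weight in $Q$ exceeds $\frac34$. With $a=\varphi_1-\varphi_3$, $b=\varphi_5-\varphi_6$, $c=\varphi_6-\varphi_7$ and $w=a+c+\varphi_9$, formula \eqref{Phi} gives
\begin{align*}
\varphi^T\Phi\varphi\le{}&-\tfrac12(w-\varphi_1)^2-\tfrac12(w-\varphi_1-\varphi_2)^2+\bigl[w^2-3(a^2+c^2+\varphi_9^2)\bigr]\\
&+0.12\bigl[(\varphi_5-b-c)^2-3(\varphi_5^2+b^2+c^2)\bigr]\le0.
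\end{align*}
So Theorem~\ref{th:1} applies to all $r\in[0,0.25]$, whereas the assumption $\bar\tau\le r$ would exclude $r<0.2$. Here $H=4.175$, and Corollary~\ref{cor:1} yields $|z(t)|\le2.05\,e^{3\Delta/4}e^{-t/4}|x(0)|$.

\section{Conclusions}
Both stability theorems of Selivanov and Fridman follow from the nonnegativity of one weighted integral, once the start-up phase is described by virtual samples. The LMIs are the original ones. For sampled measurements, the argument also bounds the overshoot of the predictor state explicitly and shows that the LMIs remain sufficient when $r_0+r_1<h+\eta_M$.

\appendix
\section{Proof of Lemma~\ref{lem:1}}\label{app:lem}
Admissibility, tested on $\col\{y,-y'\}$, gives $2y^TR_{\nu\lambda}y'\le|y|_R^2+|y'|_R^2$ for all $\nu,\lambda$. Fix $t$ and put $\nu(s)=\nu$ for $s\in(p_\nu,p_{\nu-1}]$. The $\nu$th block of $d$ is the integral of $\dot z$ over this interval, so
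\begin{equation}\label{double}
d^T\cR d=\iint_{[t-b,\,t-a]^2}\dot z(s)^TR_{\nu(s)\nu(s')}\dot z(s')\,ds\,ds'\le(b-a)\int_a^b|\dot z(t-\theta)|_R^2\,d\theta.
\end{equation}
Let $f(t)=e^{2\alpha t}|z(t)|_S^2$ and $g(t)=e^{2\alpha t}|\dot z(t)|_R^2$. Since $e^{-2\alpha b}\le e^{-2\alpha\theta}$ for $\theta\le b$, inequality \eqref{double} shows that the integrand in the lemma is at least
\[
[f(t-a)-f(t-b)]+(b-a)\int_a^b[g(t)-g(t-\theta)]\,d\theta.
\]
Over $t\in(-\infty,T]$ the two brackets integrate to $\int_{T-b}^{T-a}f\ge0$ and $\int_{T-\theta}^Tg\ge0$.\hfill$\square$

\section{Proof of Theorem~\ref{th:1}}\label{app:th1}
I. Let $\bar\tau\le r$, as in \cite{SF}. For $t\in\R$ put
\begin{equation}\label{phi}
\varphi(t)=\col\{z(t),\dot z(t),z(s_i),z(t-\bar\tau),z(t-r),z(s_j),z(s_k),z(t-\tau_M),\varepsilon_k\}.
\end{equation}
For $t\ge0$ the second line of \eqref{Phi} vanishes by \eqref{loop}, and the third is nonnegative by \eqref{error}. So $\Phi\le0$ gives $Q(\varphi(t))\le0$ for $t\ge0$.

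Multiplied by $e^{2\alpha t}$, the first term of \eqref{Q} is the derivative of $e^{2\alpha t}|z(t)|_P^2$. By \eqref{order} and \eqref{LMI}, Lemma~\ref{lem:1} applies to $W_0$, to $W_1$ and to $W_S=W_{\bar\tau,r}^{S,0}(\varphi_2;\varphi_4,\varphi_5)$. Hence, for $T\ge0$,
\begin{equation}\label{chain}
e^{2\alpha T}|z(T)|_P^2\le\int_{-\infty}^Te^{2\alpha t}Q(\varphi(t))\,dt\le\int_{-h}^0e^{2\alpha t}Q(\varphi(t))\,dt\le C|z(0)|^2.
\end{equation}
The constant $C$ does not depend on the samples or the delays, because for $t<0$ the ramp \eqref{ramp} bounds each block of $\varphi(t)$ by $\max\{1,1/h\}|z(0)|$. As $P>0$, we obtain $|z(t)|\le M_0e^{-\alpha t}|z(0)|$ for $t\ge0$, with a constant $M_0$. This bound holds trivially at the virtual samples too.

For $\theta\ge t-r_1$, relation \eqref{order} at time $\theta-r_0$ shows that $v(\theta)=Kz(s)$ for some sample $s\ge t-r-\bar\tau$. Thus $|v(\theta)|\le\|K\|M_0e^{-\alpha(t-r-\bar\tau)}|z(0)|$. Solving \eqref{pred} for $x(t)$ and using $z(0)=e^{Ar}x(0)$ gives \eqref{decay}. This proves the theorem as stated in \cite{SF}.

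\medskip
II. Let $\bar\tau>r$. Fix $T\ge0$ and put $T'=T+\bar\tau-r$. Keep $z$ and $\varphi$ on $(-\infty,T]$, and for $t>T$ redefine them by
\[
z(t)=e^{(A+BK)(t-T)}z(T),\qquad \varphi(t)=\col\{z(t),\dot z(t),z(t),z(t-\bar\tau),0,0,0,0,0\}.
\]
For $t>T$ the last two lines of \eqref{Phi} vanish, so $Q(\varphi(t))\le0$ still holds. Lemma~\ref{lem:1} applies to $W_0$ up to time $T'$, with $p_1(t)=t$ for $t>T$. It applies to $W_1$ up to time $T$, and afterwards $W_1=\delta^2|\dot z|_{R_1}^2\ge0$. Finally,
\[
\int_{-\infty}^{T'}e^{2\alpha t}W_S\,dt=\int_{-\infty}^{T'-\bar\tau}e^{2\alpha s}|z(s)|_S^2\,ds-\int_{-\infty}^{T-r}e^{2\alpha s}|z(s)|_S^2\,ds=0.
\]
So \eqref{chain} holds with $T'$ in place of $T$. Since $z(T)=e^{-(A+BK)(\bar\tau-r)}z(T')$, we again get $|z(T)|\le M_0e^{-\alpha T}|z(0)|$ with $M_0$ independent of $T$, and \eqref{decay} follows as in part~I.\hfill$\square$

\section{Proof of Theorem~\ref{th:2}}\label{app:th2}
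Extend $z$ by \eqref{ramp} and put $\xi_{-1}=-h$, so that $z(\xi_{-1})=0$. On $[0,r)$ both the plant input and $v(t-r)$ vanish, and differentiating \eqref{pred} gives $z(t)=e^{(A+BK)t}z(0)$ on $[0,r]$. For $t\ge r$ let $k$ be the largest index with $t_k\le t$, or $k=-1$ if $t<t_0$. Then
\begin{equation}\label{loop2}
\dot z(t)=(A+BK)z(t)+DK[z(\xi_k)-z(t-r)].
\end{equation}
Put $c=t-r-\mu_M$ and note that $\xi_k\le t-r$ and $c<\xi_{k+1}$. Let
\[
\zeta(t)=\bigl(z(t),\dot z(t),z(t-r),z(p),z(c),z(q),z(c-h)\bigr),
\]
where $p=q=c$ for $t<r$, and for $t\ge r$ we choose
\[
\begin{array}{l|c|c|c|c}
\text{case}&p&q&\varepsilon&\text{LMI used}\\ \hline
c\le\xi_k&\xi_k&c&0&\Xi\le0\\
\xi_k<c\le\xi_k+h&c&\xi_k&&\Sigma\le0\\
\xi_k+h<c&c&c&Kz(\xi_k)-Kz(c)&\Xi\le0
\end{array}
\]
In each case $t-r\ge p\ge c\ge q\ge c-h$, and the term $L$ vanishes by \eqref{loop2}. In the last case $\xi_k+h<c<\xi_{k+1}$, so $k\ge0$ and \eqref{cont} gives $|\varepsilon|_\Omega^2\le\sigma|Kz(c)|_\Omega^2$. Therefore $\Theta(\zeta(t))\le0$ for $t\ge r$. Lemma~\ref{lem:1}, applied to the three window forms in $\Theta$, yields
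\[
e^{2\alpha T}|z(T)|_P^2\le\int_{-\infty}^Te^{2\alpha t}\Theta(\zeta(t))\,dt\le\int_{-h}^re^{2\alpha t}\Theta(\zeta(t))\,dt\le C|z(0)|^2,\qquad T\ge r.
\]
The last step uses the explicit form of $z$ on $(-\infty,r]$, which also covers $0\le T\le r$. Thus $z$ and $v$ decay at the rate $\alpha$, and solving \eqref{pred} for $x(t)$ gives \eqref{decay}.\hfill$\square$

\end{document}
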